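# Exact Independence Is Too Restrictive for Integrated Communication and Sensing with Secret Message and State

Claude

*Autonomous unpublished manuscript*

## Abstract

A transmitter with non-causal state knowledge sends a message over a finite-alphabet wiretap channel and helps its receiver estimate the state. The message and a given feature of the state must remain hidden from the eavesdropper. The inner bound of Ahmadipour, Wigger and Shamai requires this feature to be exactly independent of the eavesdropper's output and the lower code layer. We weaken that hypothesis to vanishing mutual information over long blocks, and prove that the resulting multi-letter region is optimal at all positive rates.

The improvement is strict, even against the closure of all multi-letter extensions of the earlier bound. On an explicit family of channels with growing alphabets and fully secret state, the rate gain at every distortion is arbitrarily large. On these channels no extension of the earlier bound reaches zero distortion, whereas the new region does so at a positive rate. The gain comes from coupling the inputs along a graph of large girth.

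## I. Introduction

In integrated sensing and communication (ISAC), one waveform both carries data and reveals the environment. An eavesdropper may be interested in either, and [2] surveys the resulting security problems. In mono-static models the transmitter senses through feedback [3], [4]. In bi-static models the estimate is formed at another terminal.

This paper treats the bi-static model of Ahmadipour, Wigger and Shamai [1]. The transmitter knows the state sequence in advance, as in [5], and the receiver decodes a message and estimates the state. The eavesdropper must learn nothing about the message or about a feature $\Xi^n$ of the state. The model combines state communication [6], [7], state masking [8], and the wiretap channel with non-causal state [10], [11]. Also related is [9], which amplifies the state at one receiver and masks it from another, with a leakage rate in place of strong secrecy.

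To our knowledge, the best achievability result for this model is Theorem 1 of [1]. It uses a superposition code whose lower layer $U$ satisfies $\Xi\perp(U,Z)$, where $Z$ is the eavesdropper's output. One can apply that theorem to blocks of $k$ channel uses and let $k$ grow. When only the message is secret, this exhausts the achievable pairs of positive rate. We show that it fails to do so when the state is secret too.

Theorem 1 below replaces exact independence by asymptotic independence and has a matching converse, for finite alphabets and positive rates. Theorem 4 gives channels on which this region exceeds every multi-letter extension of [1], and their limit, by any prescribed amount. The reason is that exact independence must also hold under extremely unlikely realizations of the channel noise. This excludes useful input distributions.

The coding proof builds on the superposition likelihood encoder of [1], [10], on soft covering [12], and on the blowing-up lemma [13]. The example borrows three classical ideas:

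- the symmetric matrices of Blom's key distribution scheme [14];
- the observation of Ornstein and Weiss [15] that differences on a tree can carry more entropy per site than the variables they come from;
- graphs of large girth, as in Erdős and Sachs [16].

## II. System Model and Main Result

We use the model of [1]. All alphabets, including auxiliary ones, are finite.

- The states $S_1,S_2,\ldots$ are i.i.d. with law $P_S$.
- The channel $P_{YZ|XS}$ is memoryless. The receiver observes $Y^n$ and the eavesdropper observes $Z^n$.
- The feature $\Xi^n$ is generated from $S^n$ by a memoryless channel $P_{\Xi|S}$, whose noise is independent of everything else.

A blocklength-$n$ code has a uniform message $M\in\mathcal M_n$ independent of $S^n$, and an encoder that maps $(M,S^n)$ to $X^n$. As in the scheme of [1], the encoder may be stochastic. The receiver maps $Y^n$ to $(\hat M,\hat S^n)$. The distortion function $d$ is bounded.

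**Definition 1.** A pair $(R,D)$ is *securely achievable* if there are codes with $\frac1n\log|\mathcal M_n|\to R$ and

$$
\Pr[\hat M\ne M]\to0,\qquad I(M,\Xi^n;Z^n)\to0,\qquad \limsup_{n\to\infty}\frac1n\sum_{i=1}^n\mathbb E\,d(S_i,\hat S_i)\le D .
$$

**Definition 2.** For $k\ge1$ and $\lambda\ge0$, let $\mathcal R_k(\lambda)$ be the set of pairs $(R,D)$ with $R\ge0$ for which some pmf $P_{UVX^k|S^k}$ and some functions $g_1,\ldots,g_k$ satisfy

$$
\begin{align}
kR&\le I(U,V;Y^k)-I(U,V;S^k),\tag{1}\\
kR&\le I(V;Y^k|U)-I(V;\Xi^k,Z^k|U),\tag{2}\\
kR&\le I(U,V;Y^k)-I(U;S^k)-I(V;\Xi^k,Z^k|U),\tag{3}\\
kD&\ge \textstyle\sum_{i=1}^k\mathbb E\,d\big(S_i,g_i(U,V,Y^k)\big),\tag{4}\\
\lambda&\ge I(\Xi^k;U,Z^k).\tag{5}
\end{align}
$$

The region of [1, Theorem 1] is $\mathcal R_1(0)$, and its $k$-letter extension is $\mathcal R_k(0)$. Write

$$
\mathcal R_{\rm ex}:=\overline{\textstyle\bigcup_{k\ge1}\mathcal R_k(0)} .
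$$

**Theorem 1.** *Let $R>0$. The pair $(R,D)$ is securely achievable if and only if, for all large $k$, there are $\lambda_k\ge0$ and $(R_k,D_k)\in\mathcal R_k(\lambda_k)$ such that*

$$
(R_k,D_k,\lambda_k)\to(R,D,0).
$$

No speed of convergence is required of $\lambda_k$. The proof is in Section III.

**Corollary 2 (Exact Independence).** *Every pair in $\mathcal R_{\rm ex}$ with $R>0$ is securely achievable. If $\Xi$ is constant, no other pair with $R>0$ is.*

*Proof.* Take independent copies of a distribution that defines a point of $\mathcal R_k(0)$. On the fewer than $k$ remaining positions, use its marginal $P_{X_1|S_1}$ with constant auxiliaries. This gives a sequence as in Theorem 1 with zero leakage. The achievable set is closed by a diagonal argument. If $\Xi$ is constant, then (5) is vacuous and the converse part of Theorem 1 applies. ∎

For some channels a single letter suffices. Call the receiver *less noisy* if $I(W;Y)\ge I(W;Z)$ for every law of $(W,X,S)$ with $W-(X,S)-(Y,Z)$. The Appendix proves the following.

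**Proposition 3 (Less Noisy Receiver).** *Suppose that $\Xi=S$, the receiver is less noisy, and there is no distortion constraint. A rate $R>0$ is securely achievable if and only if $R\le I(V;Y)-I(V;S,Z)$ for some $P_{VX|S}$ with $S\perp Z$.*

In general, Theorem 1 is strictly stronger than Corollary 2, as the next example shows.

### A. A Finite-Field Example

Here and in Section IV, logarithms are to base 4. Fix an integer $\ell\ge1000$ and put

$$
R_{\rm ex}=520.25\,\ell+\frac{\ell}{31}+17,\qquad R_{\rm new}=520.25\,\ell+\frac{\ell}{17},\qquad r=\lceil R_{\rm ex}\rceil+1 .
$$

**State.** The state $S$ is uniform on $\mathbb F_4^{\,r}$, and $S'$ denotes its first $496(\ell-1)$ coordinates. We take $\Xi=S$ and $d(s,\hat s)=\mathbb 1\{s\ne\hat s\}$.

**Input.** The input is $X=(G,T)$. Here $G$ is a list of $\ell$ symmetric $32\times32$ matrices over $\mathbb F_4$. Each matrix has 496 entries above the diagonal and 32 on it. We identify $G$ with an element of the field $\mathbb K$ of size $4^{528\ell}$, and $T$ is a second element of $\mathbb K$.

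Let $A[p]\in\mathbb F_4^{496}$ be the off-diagonal part of the $p$-th matrix, and let $A=(A[1],\ldots,A[\ell])$. Define

$$
f(A)=\big(A[1]-A[\ell],\ \ldots,\ A[\ell-1]-A[\ell]\big).
$$

**Receiver.** With probability $1/64$ the channel use is *clear*, and the receiver sees $(G,T)$. Otherwise it sees $(F,\,T+FG)$, where $F$ is uniform on $\mathbb K$.

**Eavesdropper.** Its observation has one of the following modes.

| Mode | Probability | Observation |
|---|---|---|
| row $j$, for $j=1,\ldots,32$ | $1/64$ each | row $j$ of all $\ell$ matrices |
| state | $\ell^{-7}$ | $f(A)+S'$ |
| blank | $1/2-\ell^{-7}$ | nothing |

The modes and $F$ are independent of each other and of $(X,S)$. Each terminal's output includes its own mode.

**Theorem 4.** *For this channel and every $D\in[0,1]$:*

1. *Every $(R,D)\in\mathcal R_{\rm ex}$ satisfies $R\le R_{\rm ex}-r(1-D)$.*
2. *The pair $\big(R_{\rm new}-r(1-D),\,D\big)$ is securely achievable.*

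The two rates differ by more than $\ell/40-17$, which is positive and unbounded in $\ell$. This includes $D=1$, where there is no sensing requirement. Since $r\ge R_{\rm ex}+1$, the set $\mathcal R_{\rm ex}$ contains no pair with $D<1/r$. Yet $D=0$ is securely achievable at a rate above $\ell/40-19$.

## III. Proof of Theorem 1

Logarithms in this section are to base 2. We start with achievability, so fix a sequence $(R_k,D_k,\lambda_k)$ as in the theorem.

Choose integers $N=N(n)\le\sqrt n$ with

$$
N\to\infty,\qquad N\sup_{k\ge\lfloor\sqrt n\rfloor}\lambda_k\to0 .
$$

Split the $n$ positions into $N$ segments of length $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$. On each segment, independently, use the given distribution for that length.

Until Section III-D, the letters $U,V,S,X,Y,\Xi,Z$ denote the concatenated variables, $P$ is their law, and $E=(\Xi,Z)$. Conditions (1)–(4) add over segments. They therefore hold at length $n$ for some $(R',D')$ tending to $(R,D)$. Moreover,

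$$
I(\Xi;U,Z)\to0.\tag{6}
$$

Put $t=nN^{-1/4}$, so that $n^{7/8}\le t=o(n)$. The conditional self-information of a word of length $k$ over an alphabet $\mathcal A$ is non-negative. It exceeds $k\log|\mathcal A|+a$ with probability at most $2^{-a}$, so its variance is $O(k^2)$.

Each information density used below is thus a sum of $N$ independent terms, with total variance $O(n^2/N)$. By Chebyshev's inequality, it lies within $t$ of its mean with probability $1-o(1)$. The same holds for the total distortion.

Since $N$ may grow arbitrarily slowly, these $o(1)$ terms are too large for the usual passage from total variation to mutual information. The encoder will therefore treat the atypical part of $P$ separately.

### A. Code Construction

Define the thresholds

$$
\gamma_1=2^{I(U;S)+t},\qquad \gamma_2=2^{I(U,V;S)+t},\qquad \gamma_3=2^{I(V;E|U)+t},
$$
$$
\gamma_4=2^{I(U,V;Y)-t},\qquad \gamma_5=2^{I(V;Y|U)-t},
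$$

and let $\mathcal T_{uv}=\{e:P(e|u,v)\le\gamma_3P(e|u)\}$. Call $(u,v,s,x)$ *good* if

$$
P(s|u)\le\gamma_1P(s),\qquad P(s|u,v)\le\gamma_2P(s),\qquad P(E\in\mathcal T_{uv}\,|\,s,x)\ge\tfrac12 .
$$

By the concentration above and Markov's inequality, the probability $\tau$ of a tuple that is not good tends to 0.

Let $P'$ and $P''$ be the restrictions of $P$ to the good event and to its complement. They are not normalized. For example, $P'(e|u,v)=P(E=e,\text{ good}\,|\,u,v)$.

Set

$$
N_I=\big\lceil2^t\max\{\gamma_1,\gamma_2/\gamma_3\}\big\rceil,\qquad N_J=\lceil2^t\gamma_3\rceil,\qquad|\mathcal M_n|=\lceil2^{nR'-6t}\rceil .
$$

Since $R>0$, the code rate tends to $R$, and (1)–(3) give for large $n$

$$
N_IN_J|\mathcal M_n|\le8\cdot2^{-t}\gamma_4,\qquad N_J|\mathcal M_n|\le4\cdot2^{-t}\gamma_5.\tag{7}
$$

Draw $u_1,\ldots,u_{N_I}$ independently from $P_U$. For each $i\le N_I$, $j\le N_J$ and $m\in\mathcal M_n$, draw $v_{ijm}$ independently from $P_{V|U}(\cdot|u_i)$.

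### B. Encoding and Decoding

For each message $m$, define a non-negative measure $Q_m$ by

$$
Q_m(i,j,s,x)=\frac{P'(s,x|u_i,v_{ijm})}{N_IN_J},\qquad Q_m(\bot,s,x)=P''(s,x).
$$

Given $(m,s)$, the encoder draws $(i,j,x)$ or $(\bot,x)$ with probability proportional to $Q_m$, and sends $x$. If all weights vanish, it sends an arbitrary word. The outcome $\bot$ abandons the message and serves only to mask the state.

The decoder looks for a unique triple $(i,j,m)$ with

$$
P(y|u_i,v_{ijm})\ge\max\{\gamma_4P(y),\ \gamma_5P(y|u_i)\}.
$$

It outputs $m$ and applies the reconstruction functions to $(u_i,v_{ijm},y)$. If there is no unique triple, its outputs are arbitrary.

### C. Analysis

Extend $Q_m$ to $(Y,\Xi,Z)$ through the channels. The true law given $M=m$ and the measure $Q_m$ have the same conditional law given the state. Their $L^1$ distance is therefore

$$
\delta_m=\sum_s\Big|\frac1{N_IN_J}\sum_{i,j}P'(s|u_i,v_{ijm})-P'(s)\Big| .
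$$

Over the random codebook, the inner average has mean $P'(s)$. By the first two conditions of goodness, its variance is at most

$$
\frac{\mathbb E\,P'(s|U)^2}{N_I}+\frac{\mathbb E\,P'(s|U,V)^2}{N_IN_J}\le P(s)^2\Big(\frac{\gamma_1}{N_I}+\frac{\gamma_2}{N_IN_J}\Big).
$$

Hence

$$
\mathbb E\,\delta_m\le2^{(1-t)/2}.\tag{8}
$$

#### 1) Distortion and Error Probability

Count as a failure the outcome $\bot$, a wrongly decoded triple, or a total distortion above $nD'+t$. Under $Q_m$, the outcome $\bot$ has mass $\tau$. The rest of $Q_m$ is dominated by the experiment in which $(i,j)$ is uniform and $(s,x)\sim P(\cdot|u_i,v_{ijm})$.

Averaged over codebooks, the transmitted tuple in that experiment has law $P$. It passes the decoder's test and meets the distortion bound with probability $1-o(1)$.

A competing triple with a different $i$ passes the test with probability at most $1/\gamma_4$. One with the same $i$ passes with probability at most $1/\gamma_5$. By (7) and (8), the expected failure probability tends to 0.

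#### 2) Secrecy Analysis

We use Marton's form of the blowing-up lemma [13]. If two sets have probabilities $a,b>0$ under a product measure on $n$ coordinates, their Hamming distance is at most

$$
\sqrt{\tfrac n2\ln\tfrac1a}+\sqrt{\tfrac n2\ln\tfrac1b}.
$$

Let $\Gamma\mathcal B$ be the Hamming neighbourhood of radius $\lceil n^{2/3}\rceil$ of a set $\mathcal B$ of sequences $e$. Given $(s,x)$, the law of $E$ is a product measure. So for large $n$,

$$
P(\mathcal B|s,x)\ge n^{-2}\quad\Longrightarrow\quad P(\Gamma\mathcal B|s,x)\ge\tfrac34.\tag{9}
$$

Let $\beta=|\Gamma\{e\}|$, which does not depend on $e$. Then $\log\beta=O(n^{2/3}\log n)=o(t)$. Define the pmf $\tilde P(e|u)=P(\Gamma\{e\}|u)/\beta$ and the set

$$
\mathcal B_{uv}=\{e:P'(e|u,v)>n^2\beta\gamma_3\tilde P(e|u)\}.
$$

We claim that

$$
P'(\mathcal B_{uv}|u,v)\le5n^{-2}.\tag{10}
$$

Indeed,

$$
P(\Gamma\mathcal B_{uv}\cap\mathcal T_{uv}|u,v)\le\gamma_3P(\Gamma\mathcal B_{uv}|u)\le\gamma_3\beta\tilde P(\mathcal B_{uv}|u)\le n^{-2}.
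$$

Consider the pairs $(s,x)$ for which $(u,v,s,x)$ is good and $P(\mathcal B_{uv}|s,x)\ge n^{-2}$. By (9), each gives probability at least $1/4$ to $\Gamma\mathcal B_{uv}\cap\mathcal T_{uv}$. Their total probability given $(u,v)$ is thus at most $4n^{-2}$. The other good pairs contribute at most $n^{-2}$, which proves (10).

Now split each $P'(\cdot|u_i,v_{ijm})$ into its parts on and off $\mathcal B_{u_iv_{ijm}}$. Bound the first part by (10) and the second by its variance. Given $u_i=u$, this yields

$$
\mathbb E\Big\|\frac1{N_J}\sum_jP'_E(\cdot|u,v_{ijm})-P'_E(\cdot|u)\Big\|_1\le\frac{10}{n^2}+\sum_e\sqrt{\frac{n^2\beta\gamma_3\tilde P(e|u)P'(e|u)}{N_J}} .
$$

By Cauchy–Schwarz, the last sum is at most $n\sqrt{\beta2^{-t}}=o(n^{-2})$. Together with (8), the true law of $(M,E)$ is at expected $L^1$ distance $O(n^{-2})$ from $P_M\times\bar Q$, where

$$
\bar Q(e)=\frac1{N_I}\sum_iP'(e|u_i)+P''(e).
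$$

It remains to bound the dependence between $\Xi$ and $Z$ under $\bar Q$. For a non-negative measure $\mu$ on pairs $(\xi,z)$, let

$$
\Phi(\mu)=\sum_{\xi,z}\mu(\xi,z)\log\frac{\mu(\xi,z)}{P(\xi)\mu(z)} .
$$

This functional is positively homogeneous. By the log-sum inequality it is also non-negative and subadditive. Let $C$ be the indicator of the good event. Then

$$
\begin{aligned}
\mathbb E\,\Phi(\bar Q)&\le\sum_uP(u)\Big[\Phi\big(P'_E(\cdot|u)\big)+\Phi\big(P''_E(\cdot|u)\big)\Big]\\
&=I(\Xi;U,Z,C)\le I(\Xi;U,Z)+H(C).
\end{aligned}
$$

This tends to 0 by (6) and because $\tau\to0$.

By Markov's inequality, we can fix codebooks for which the failure probability and $\Phi(\bar Q)$ tend to 0, and the above $L^1$ distance is at most $n^{-3/2}$. The mass of $\bar Q$ is then within $n^{-3/2}$ of 1. Under the normalized version of $P_M\times\bar Q$,

$$
I(M,\Xi;Z)=I(\Xi;Z)\le\Phi(\bar Q)/\|\bar Q\|_1\to0 .
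$$

Two pmfs on $\mathcal A$ at $L^1$ distance $\theta\le1/2$ have entropies within $\theta\log(|\mathcal A|/\theta)$ of each other [20, Lemma 2.7]. Here $\theta\le2n^{-3/2}$ and $\log|\mathcal A|=O(n)$, so the true leakage also tends to 0. Since $d$ is bounded, the distortion constraint holds. This proves achievability.

### D. Converse

Take a blocklength-$k$ code from a sequence that achieves $(R,D)$, and let $\lambda_k$ be its leakage. Choose $U$ constant, $V=M$, and $g_i$ equal to the code's estimators. Then (5) holds, and (4) holds with some $D_k\to D$.

We have $I(M;S^k)=0$ and $I(M;\Xi^k,Z^k)=I(M;Z^k|\Xi^k)\le\lambda_k$. So (1)–(3) hold with $kR_k=I(M;Y^k)-\lambda_k$. Fano's inequality gives $R_k\to R$. ∎

## IV. Proof of Theorem 4

Let $\Theta_i$ be the eavesdropper's mode at time $i$. Let $\Omega_i$ be the receiver's mode, together with $F_i$ when it is observed. Subscripts on $G,T,A$ denote time.

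### A. Upper Bound under Exact Independence

Fix $(R,D)\in\mathcal R_k(0)$ and a distribution that defines it. Thus $S^k\perp(U,Z^k)$.

**Step 1: The off-diagonal entries have almost full entropy.** The event that all $k$ modes are "state" has positive probability. It is determined by $Z^k$ and independent of $(U,S^k,X^k)$. Hence $S^k$ is independent of $(U,W^k)$, where $W_i=f(A_i)+S_i'$. Shannon's argument for perfect secrecy [17] gives

$$
H(A^k|U)\ge H(S'^k|U,W^k)=496(\ell-1)k.\tag{11}
$$

**Step 2: Removing $V$.** We need a collision estimate of the kind used in privacy amplification [19].

**Lemma 5.** *If $F$ is uniform on $\mathbb K$ and independent of $(G,T)$, then $H(T+FG|F)\ge H(G)-\frac12$.*

*Proof.* For fixed $a,b\in\mathbb K$, we have $\Pr[T+FG=b+Fa]\le P_G(a)+1/|\mathbb K|$. Two applications of Jensen's inequality give

$$
\begin{aligned}
H(T+FG|F)&\ge-\mathbb E\log\Big(P_G(G)+\frac1{|\mathbb K|}\Big)\\
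&=H(G)-\mathbb E\log\Big(1+\frac1{|\mathbb K|P_G(G)}\Big)\ge H(G)-\log2 .
\end{aligned}
$$

In base 4, $\log2=1/2$. ∎

Apply the lemma conditionally on $(U,V,S^k,Y^{i-1},G_{i+1}^k)$, noting that a clear use reveals $G_i$. It shows that replacing $G_i$ by $Y_i$ lowers the joint entropy, given $(U,V,S^k,\Omega^k)$, by at most $1/2$. Doing so for $i=1,\ldots,k$ gives

$$
H(Y^k|U,V,S^k,\Omega^k)+\frac k2\ge H(G^k|U,V,S^k)\ge H(Z^k|U,V,S^k,\Theta^k).
$$

By (2), the chain rule and $S^k\perp(U,Z^k)$, we obtain

$$
\begin{aligned}
kR+I(S^k;U,V,Y^k)&\le I(V,S^k;Y^k|U)-I(V,S^k;Z^k|U)\\
&\le H(Y^k|U,\Omega^k)-H(Z^k|U,\Theta^k)+\frac k2 .
\end{aligned}\tag{12}
$$

**Step 3: Comparing the two outputs.** Let $G_i^{(j)}$ denote row $j$ of the $\ell$ matrices at time $i$. Draw i.i.d. labels $\Lambda_i$, independent of everything else. Each of the values $*,1,\ldots,32$ has probability $1/64$, and the value $0$ has probability $31/64$.

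Let $\tilde Y_i=G_i$ if $\Lambda_i=*$, and let $\tilde Z_i=G_i^{(j)}$ if $\Lambda_i=j\in\{1,\ldots,32\}$. In all other cases these variables are blank.

Apart from $\Omega^k$ and the matrices of the clear uses, the receiver sees one element of $\mathbb K$ per use. The eavesdropper sees at least its rows. Each output entropy in (12) depends only on that terminal's own modes, so

$$
H(Y^k|U,\Omega^k)-H(Z^k|U,\Theta^k)\le528\ell k+H(\tilde Y^k|U,\Lambda^k)-H(\tilde Z^k|U,\Lambda^k).\tag{13}
$$

Put $K_i=\big(U,(\Lambda_{i'})_{i'\ne i},\tilde Y^{i-1},\tilde Z_{i+1}^k\big)$. Replace $\tilde Z_i$ by $\tilde Y_i$ one index at a time. Since $\Lambda_i$ is independent of $(G_i,K_i)$,

$$
H(\tilde Y^k|U,\Lambda^k)-H(\tilde Z^k|U,\Lambda^k)=\frac1{64}\sum_i\Big[H(G_i|K_i)-\sum_jH(G_i^{(j)}|K_i)\Big].\tag{14}
$$

Write $G_i^{(j)}=(A_i^{(j)},B_i^{(j)})$ for the off-diagonal and diagonal parts of the rows. Every off-diagonal entry lies in exactly two rows. Shearer's lemma [18] therefore gives $\sum_jH(A_i^{(j)}|K_i)\ge2H(A_i|K_i)$. Subadditivity gives $\sum_jH(B_i^{(j)}|A_i^{(j)},K_i)\ge H(G_i|A_i,K_i)$. Adding the two,

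$$
H(G_i|K_i)-\sum_jH(G_i^{(j)}|K_i)\le-H(A_i|K_i).\tag{15}
$$

**Step 4: Using Step 1.** Let $\mathcal I=\{i:\Lambda_i=0\}$. Let $\nu$ be the number of diagonal entries shown in $(\tilde Y^k,\tilde Z^k)$. Then

$$
\mathbb E|\mathcal I^c|=\frac{33}{64}k,\qquad\mathbb E\,\nu=\Big(\frac{32\ell}{64}+\frac\ell2\Big)k=\ell k .
$$

For fixed labels, $(\tilde Y^k,\tilde Z^k)$ is determined by $A_{\mathcal I^c}$ and these $\nu$ entries. Hence, for fixed labels,

$$
\sum_{i\in\mathcal I}H(A_i|U,\tilde Y^k,\tilde Z^k)\ge H(A^k|U)-496\ell\,|\mathcal I^c|-\nu .
$$

Average over the labels. The label $\Lambda_i$ is independent of $(A_i,K_i)$, and conditioning reduces entropy. The average of the left side is thus at most $\frac{31}{64}\sum_iH(A_i|K_i)$. By (11),

$$
\frac1{64}\sum_iH(A_i|K_i)\ge\frac k{31}\Big(\frac{31}{64}\cdot496\ell-496-\ell\Big)=k\Big(7.75\,\ell-16-\frac\ell{31}\Big).\tag{16}
$$

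Combining (12)–(16),

$$
R+\frac1kI(S^k;U,V,Y^k)\le R_{\rm ex}-\frac12 .
$$

By (4) and Fano's inequality, $\frac1kI(S^k;U,V,Y^k)\ge r(1-D)-\frac12$. Thus $R\le R_{\rm ex}-r(1-D)$ for every $k$, and hence on the closure. This proves Part 1.

### B. Inputs Coupled along a Graph

**The graph.** For large $k$, let $c=\lfloor\frac12\log_\ell k\rfloor\ge2$. Take a simple graph on the times $\{1,\ldots,k\}$ that is edge-maximal subject to having degrees at most $\ell$ and no cycle of length at most $c$.

Any two vertices of degree below $\ell$ are at distance less than $c$, since otherwise they could be joined. There are therefore at most $\ell^c\le\sqrt k$ such vertices. The edge set $\mathcal E$ satisfies

$$
|\mathcal E|\ge\ell(k-\sqrt k)/2.\tag{17}
$$

**The inputs.** Let $\omega\in\mathbb F_4\setminus\{0,1\}$, and let $\mathbf J$ be the $32\times32$ all-one matrix. Put $\Pi=\mathbf I+\omega\mathbf J$. This matrix is symmetric, has no zero entry, and satisfies $\Pi^2=\mathbf I$.

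Each time has $\ell$ matrix slots. Assign distinct slots to its incident edges, and fill the slots as follows.

- For each edge, draw a uniform symmetric matrix $\Sigma$. Put $\Sigma$ in the slot at one end and $\Pi\Sigma\Pi$ in the slot at the other. The two ends play symmetric roles because $\Pi^2=\mathbf I$.
- Fill each unassigned slot with a uniform symmetric matrix.
- Draw each $T_i$ uniformly from $\mathbb K$.

All these draws are independent of each other and of $S^k$.

Let $\pi_j$ be column $j$ of $\Pi$. Knowing row $j$ of $\Pi\Sigma\Pi$ is equivalent to knowing $\Sigma\pi_j$. Each edge therefore has two properties.

- **(a)** A row at one end is independent of the off-diagonal part at the other end. Indeed, $\pi_j$ has no zero entry, so the diagonal of $\Sigma$ makes $\Sigma\pi_j$ uniform whatever the off-diagonal part is.
- **(b)** A row at one end and a row at the other have joint entropy at most 63. Indeed, row $j'$ of $\Sigma$ determines coordinate $j'$ of $\Sigma\pi_j$.

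**Masking.** Let $\mathcal W$ be the set of times in the state mode.

**Lemma 6.** *Fix the eavesdropper's modes. If $\mathcal W$ induces a forest, then $Z^k$ is independent of $S^k$.*

*Proof.* It suffices to show that $(f(A_i))_{i\in\mathcal W}$ is uniform and independent of all observed rows. These quantities are linear in the independent uniform matrices, and $f$ is onto. So it suffices to show that every linear identity among them has zero coefficients on the $f(A_i)$.

Write such an identity as $\sum_{i,p}\varphi_{ip}=0$, where $\varphi_{ip}$ is a linear form in slot $p$ at time $i$. At a blank time the forms are zero. At a row time they depend only on the observed rows.

At $i\in\mathcal W$, the forms depend only on off-diagonal entries. Their coefficient vectors sum to zero over $p$, by the definition of $f$. Call $i\in\mathcal W$ *active* if one of its forms is non-zero. An active time thus has at least two non-zero forms.

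Different edges and unassigned slots carry independent matrices. So the form on an unassigned slot is zero, and the two forms on each edge cancel. By (a), a non-zero form in the off-diagonal part cannot be cancelled by a form in a row at the other end.

Every non-zero form at an active time therefore leads to an active neighbour. Each active time has at least two active neighbours, which is impossible for a non-empty vertex set in a finite forest. ∎

A cycle within $\mathcal W$ contains a path on $c+1$ vertices. The graph has at most $k\ell^c$ such paths. Since $\ell^{c+1}>\sqrt k$,

$$
\Pr[\mathcal W\text{ contains a cycle}]\le k\,\ell^{c}\,\ell^{-7(c+1)}\le k^{-2}.
$$

Lemma 6 now gives

$$
I(S^k;Z^k)=I(S^k;Z^k|\Theta^k)\le k^{-2}\cdot kr=r/k.\tag{18}
$$

**Rates.** The variables $T_i$ contribute $528\ell$ per use to the receiver's entropy. An edge with two clear ends shows the same matrix twice. Thus

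$$
I(X^k;Y^k)=H(Y^k|\Omega^k)=528\ell k+\frac{528\ell k}{64}-\frac{528}{64^2}|\mathcal E| .
$$

Both ends of an edge are in a row mode with probability $1/4$. By (b),

$$
I(X^k;S^k,Z^k)=H(Z^k|S^k,\Theta^k)\le16\ell k-\frac{|\mathcal E|}4+496\,\ell^{-6}k .
$$

Subtract and use (17). For all large $k$,

$$
\frac{I(X^k;Y^k)-I(X^k;S^k,Z^k)}k\ge520.25\,\ell+\frac{31\ell}{512}\big(1-k^{-1/2}\big)-496\,\ell^{-6}>R_{\rm new}.\tag{19}
$$

Take $U$ constant and $V=X^k$. Then (18) and (19) give $(R_{\rm new},1)\in\mathcal R_k(r/k)$.

Taking $V=(X^k,S^k)$ instead lowers the right sides of (1)–(3) by $kr$ and permits exact reconstruction. Hence $(R_{\rm new}-r,0)\in\mathcal R_k(r/k)$.

Both rates are positive, so both pairs are securely achievable by Theorem 1. Time sharing between them proves Part 2. ∎

## V. Conclusions and Discussion

For finite alphabets and positive rates, the inequalities of [1] describe exactly the securely achievable pairs once they are applied to long blocks with asymptotic independence. Exact independence can lose an arbitrarily large rate, however long the blocks are.

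The example shows where the loss arises. Exact independence forces the entropy bound (11) through an event of probability $\ell^{-7k}$. The graph-coupled matrices have only about $264\ell$ units of entropy per use, far below that bound. They still mask the state unless the rare observations close a cycle.

The characterization in Theorem 1 is multi-letter, and we give no algorithm for evaluating it. The example has large alphabets, and at $D=1$ the proved gain is a small fraction of the total rate. We have not determined its exact region. We also do not know whether a similar gain occurs in the Gaussian example of [1].

## Appendix: Proof of Proposition 3

Achievability is [1, Corollary 2]. It also follows from Corollary 2 above with $k=1$ and $U$ constant.

For the converse, fix a code and put $E_i=(S_i,Z_i)$ and $V_i=(M,Y^{i-1},E_{i+1}^n)$. Then $V_i-(X_i,S_i)-(Y_i,Z_i)$ is a Markov chain. Write $\mathsf T(Y^n)=\sum_iH(Y_i)-H(Y^n)$, and likewise for other sequences. The Csiszár sum identity [20] gives

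$$
\sum_i\big[I(V_i;Y_i)-I(V_i;E_i)\big]=I(M;Y^n)-I(M;E^n)+\mathsf T(Y^n)-\mathsf T(E^n).
$$

Because the states are independent, $\mathsf T(E^n)\le\mathsf T(Z^n)+I(S^n;Z^n)$.

Now replace $Z_i$ by $Y_i$ one index at a time. Each replacement changes $\mathsf T$ by $I(W_i;Y_i)-I(W_i;Z_i)$, where $W_i=(Y^{i-1},Z_{i+1}^n)$. This is non-negative for a less noisy receiver, so $\mathsf T(Z^n)\le\mathsf T(Y^n)$.

Fano's inequality and the secrecy constraint therefore yield an index $i$ with

$$
I(V_i;Y_i)-I(V_i;S_i,Z_i)\ge R-o(1),\qquad I(S_i;Z_i)=o(1).
$$

By Carathéodory's theorem, we may replace $V_i$ by a variable with at most $|\mathcal X||\mathcal S|+1$ values, preserving $P_{X_iS_i}$ and this difference. A convergent subsequence of these laws has a limit with $S\perp Z$ and $I(V;Y)-I(V;S,Z)\ge R$. ∎
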